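# Near-exact reductions of non-separable approximate linear programs for revenue management on line networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laumer & Barz (2023) approximate the value function of the network revenue management problem with independent demand by arbitrary functions on $N$ disjoint subnetworks and linear functions on all other resources. Their reduction of the resulting approximate linear program (ALP) is exact for $N=1$ and heuristic for $N\ge2$.

We give a reduction with a guarantee for arbitrary $N$. Consider a bus line on which products and subnetworks are intervals of legs and subnetworks have bounded size. For every fixed $\varepsilon>0$, we construct a linear program whose value lies between the ALP bound and $1+\varepsilon$ times that bound. Its size is polynomial in the capacities and in the numbers of legs, products and periods, however long the itineraries are. The result extends to connected route graphs that exclude a fixed star as a minor, provided that products and subnetworks are connected. For $N=1$, the construction is exact on every network.

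With two-leg subnetworks, the ALP bound is strongly NP-hard to compute on a bus line, and NP-hard to approximate within any factor below $81/80$ on a star. Unless P = NP, the error is therefore unavoidable, and no further minor-closed class of route graphs admits such a scheme.

**Keywords:** Revenue management; Approximate dynamic programming; Reductions; Non-separability; Approximation schemes

## 1. Introduction and literature review

In network revenue management (NRM), a seller accepts or rejects requests for products that share perishable resources. Approximate linear programming bounds the optimal expected revenue by restricting the form of the value function. The resulting ALP still has exponentially many constraints, so one looks for a *reduction*, a linear program (LP) of polynomial size that can replace it.

Motivated by bus lines, Laumer & Barz (2023) let the approximation depend jointly on the resources within each of $N$ subnetworks. We write $Z_{NSEP}$ for the resulting bound. Their main theorem is an exact reduction for $N=1$. For $N\ge2$, they give compact relaxations whose values can exceed $Z_{NSEP}$. We show that on bus lines this excess can be made arbitrarily small at polynomial size.

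Our contributions are as follows:

1. We introduce decompositions of a network into a core, a set of free affine resources and $L$ lines. Given such a decomposition, we construct an LP with value in $[Z_{NSEP},(1+\varepsilon)Z_{NSEP}]$. For fixed $L$ and $\varepsilon$, its size is polynomial if the core and each subnetwork have polynomially many states. The number $N$ is unrestricted (Theorem 1).
2. The LP is exact for $L=0$. This case contains every instance with $N=1$, where we recover the bound and the order of size of Laumer & Barz (2023).
3. We find suitable decompositions for connected route graphs without a fixed star minor, assuming connected products and connected subnetworks of bounded size (Theorem 2).
4. We show that exact computation is strongly NP-hard on bus lines and that stars admit no approximation scheme unless P = NP (Theorem 3). Under the assumptions on products and subnetworks just stated, this determines which minor-closed classes of route graphs admit a scheme (Corollary 1).

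These are complexity results. The degree of the polynomial is $\mathcal O(L^2/\varepsilon^2)$, so we do not propose the LP for direct use with a solver. All guarantees are relative to $Z_{NSEP}$, not to the optimal expected revenue.

### 1.1. Literature review

Adelman (2007) introduced the affine ALP for NRM. Tong & Topaloglu (2014) and Vossen & Zhang (2015) reduce it exactly. If every subnetwork is a single resource, exact reductions are due to Vossen & Zhang (2015) and Kunnumkal & Talluri (2016). The closest work to ours is Laumer & Barz (2023), whose results we recall in Section 2.3. Adelman, Barz, & Olivares-Nadal (2025) subsequently generate other non-separable basis functions and solve the resulting problems by row generation.

Several general methods reduce ALPs under structural conditions. The factored LP of Guestrin, Koller, Parr, & Venkataraman (2003) is exponential in the induced width of an interaction graph. On a bus line that sells all origin-destination pairs, every two subnetworks interact. For weakly coupled dynamic programs, Brown & Zhang (2023) bound the distance between the ALP and the Lagrangian relaxation in terms of integrality gaps. Nadarajah & Cire (2025) match the ALP bound by a formulation that is small when the linking constraints have a small network representation. We know of no earlier approximation scheme for $Z_{NSEP}$ on bus lines with many multi-leg subnetworks and long itineraries.

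Our analysis adapts the random hierarchical dissection that Grandoni & Rothvoß (2016) developed for the highway pricing problem and for trees with few leaves. It cuts a path according to accumulated price, and is related to the randomly shifted dissection of Arora (1998). Two difficulties are specific to our setting. First, a single subnetwork state determines several different prices as well as a reward of arbitrary sign. Second, the prices are variables of the ALP, so the constraints of a reduction must be linear in them and must be chosen without knowing them. We therefore index our dynamic program by subnetwork states and rounded demand rates, and use the dissection only in the proof. Writing a dynamic program as an LP follows Martin, Rardin, & Campbell (1990).

Under customer choice, Kunnumkal & Talluri (2019) show that even the affine ALP is NP-hard. Our hardness results concern independent demand.

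### 1.2. Outline

Section 2 states the model and the known reductions. Section 3 defines line decompositions, and Section 4 presents the reduction. Section 5 extends it to branching networks and shared affine resources. Section 6 establishes its limits, and Section 7 concludes. Longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Model

Resource $i\in\mathcal I=\{1,\dots,I\}$ has integer capacity $c_i\ge1$, and $C:=\max_i c_i$. Product $j\in\{1,\dots,J\}$ uses one unit of each resource in a set $A_j$ with incidence vector $\mathbf a_j$. In period $t\in\{1,\dots,T\}$, product $j$ is requested with probability $p_{t,j}$ and has fare $f_{t,j}$. A dummy product represents no arrival, so $\sum_jp_{t,j}=1$. All data are rational.

The state space is $\mathfrak R=\prod_i\{0,\dots,c_i\}$. With $x^+:=\max\{x,0\}$, the Bellman operator is

$$(\mathcal B_tv)(\mathbf r)=v(\mathbf r)+\sum_{j:\,\mathbf a_j\le\mathbf r}p_{t,j}\big(f_{t,j}-v(\mathbf r)+v(\mathbf r-\mathbf a_j)\big)^+ .$$

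The value function satisfies $v^*_{T+1}=0$ and $v^*_t=\mathcal B_tv^*_{t+1}$. It is nondecreasing in $\mathbf r$. The optimal expected revenue is $Z=v_1^*(\mathbf c)$.

### 2.2. The non-separable ALP

Let $\mathcal I_1,\dots,\mathcal I_N$, with $N\ge1$, be disjoint nonempty sets of resources, called *subnetworks*. The remaining resources form $\mathcal I_{AL}$ and are called *affine*. Writing $\mathbf r_n$ for the restriction of $\mathbf r$ to $\mathcal I_n$, we consider

$$v_t(\mathbf r)=\sum_{n=1}^NW_{t,n}(\mathbf r_n)+\sum_{i\in\mathcal I_{AL}}V_{t,i}r_i, \tag{1}$$

where all terms vanish for $t=T+1$. The ALP is

$$\begin{aligned}D_{NSEP}:\quad\min_{W,V}\ &v_1(\mathbf c)\\ \text{s.t. }\ &v_1(\mathbf c)\ge(\mathcal B_1v_2)(\mathbf c),\\ &v_t(\mathbf r)\ge(\mathcal B_tv_{t+1})(\mathbf r),\qquad t=2,\dots,T,\ \mathbf r\in\mathfrak R .\end{aligned}$$

It is feasible and bounded below by $Z$, so its optimal value $Z_{NSEP}\ge Z$ is attained.

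The dual $P_{NSEP}$ maximizes expected revenue over distributions $X_1,\dots,X_T$ on feasible state-action pairs, starting in state $\mathbf c$. For each subnetwork, the distribution of its state under $X_{t+1}$ must equal the distribution reached after one period under $X_t$. For affine resources, only the means must agree.

The *size* of an LP is the larger of its numbers of variables and constraints.

### 2.3. Known reductions

Theorem 1 of Laumer & Barz (2023) states that for $N=1$, problem $P_{NSEP}$ is equivalent to an LP of size $\mathcal O(TIJ(C+1)^{|\mathcal I_1|})$. For general $N$, their tightest compact LP is the heuristic reduction $H_{NSEP}$, whose value satisfies $Z^H_{NSEP}\ge Z_{NSEP}$.

**Running Example.** A bus line has six legs of capacity 2 and subnetworks $\{1,2\},\{3,4\},\{5,6\}$. There are seven periods.

- In period $n=1,2,3$, leg $2n-1$ or leg $2n$ is requested, each with probability $1/2$ and fare 2.
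- In period 4, the products $\{2,3\}$, $\{4,5\}$ and $\{2,3,4,5\}$ are requested with probability $1/3$ each. Their fares are 1, 1 and 2.
- In period $4+n$, the product $\{2n-1,2n\}$ is requested with certainty at fare 1.

Appendix E shows that $Z_{NSEP}=28/3$, whereas $Z^H_{NSEP}\ge19/2$.

## 3. Line decompositions

### 3.1. Blocks and prices

A *block* $b$ is a subnetwork or a single affine resource. Let $\mathfrak R_b$ be its state space, $W_{t,b}$ its term in (1), and $\mathbf a_{b,j}$ the restriction of $\mathbf a_j$ to it. Put $S:=\max_b|\mathfrak R_b|$. If no subnetwork has more than $q$ resources, then $S\le(C+1)^q$.

We call $v$ *monotone* if every $W_{t,b}$ is nondecreasing in each coordinate. This is a system of linear inequalities. For a given period $t$, which we suppress in the notation, define

$$\begin{aligned}d_b(\mathbf s)&:=W_{t+1,b}(\mathbf s)-W_{t,b}(\mathbf s),\\ w_{b,j}(\mathbf s)&:=W_{t+1,b}(\mathbf s)-W_{t+1,b}(\mathbf s-\mathbf a_{b,j}),\\ w_b(\mathbf s)&:=W_{t+1,b}(\mathbf s)-W_{t+1,b}(\mathbf s-\mathbf 1).\end{aligned}$$

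The last two quantities are set to $+\infty$ if the subtraction leaves $\mathfrak R_b$. Whether they are finite does not depend on $v$. We use the convention $0\cdot\infty=0$.

We read $w_{b,j}$ as the price that block $b$ charges product $j$, and $w_b$ as the price for using the whole block. For monotone $v$,

$$0\le w_{b,j}(\mathbf s)\le w_b(\mathbf s). \tag{2}$$

With the total price $\pi_j(\mathbf r):=\sum_bw_{b,j}(\mathbf r_b)$, the largest violation of $v_t\ge\mathcal B_tv_{t+1}$ is

$$\Psi_t(v,f):=\max_{\mathbf r\in\mathfrak R}\Big\{\sum_bd_b(\mathbf r_b)+\sum_jp_{t,j}\big(f_{t,j}-\pi_j(\mathbf r)\big)^+\Big\}. \tag{3}$$

**Lemma 1.** *$Z_{NSEP}$ is the minimum of $v_1(\mathbf c)$ over all monotone $v$ of the form (1) with $\Psi_t(v,f)\le0$ for all $t$.*

The proof is in Appendix A. Laumer & Barz (2023, Theorem 4) obtain a similar monotonicity property for $H_{NSEP}$.

### 3.2. The structural assumption

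**Definition 1.** A *line decomposition* partitions $\mathcal I$ into a *core* $\mathcal C$, a set $\mathcal F\subseteq\mathcal I_{AL}$ of *free* resources, and $L\ge0$ nonempty linearly ordered sets, called *lines*, such that:

- (a) Every subnetwork is contained in $\mathcal C$ or is an interval of a line.
- (b) For every product $j$, the set $A_j\setminus\mathcal C$ is a subset of $\mathcal F$, or an interval of one line, or a union of initial and final segments of lines.

The sets $\mathcal C$ and $\mathcal F$ may be empty. Products can use the core in any way, and the last alternative in (b) permits transfers between lines. Two cases are of particular interest:

- Every instance with $N=1$ has the decomposition $\mathcal C=\mathcal I_1$, $\mathcal F=\mathcal I_{AL}$, $L=0$.
- A bus line whose products and subnetworks are intervals has the decomposition $\mathcal C=\mathcal F=\emptyset$, $L=1$. This holds for every $N$ and every placement of the affine legs.

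A product is a *line product* if it uses a resource on a line, and a *free product* otherwise. Let $\mathfrak R_{\mathcal C}$ be the state space of the core. For $\mathbf z\in\mathfrak R_{\mathcal C}$, let $d_{\mathcal C}(\mathbf z)$ and $w_{\mathcal C,j}(\mathbf z)$ be the sums of $d_b(\mathbf z_b)$ and $w_{b,j}(\mathbf z_b)$ over the core blocks.

Once $\mathbf z$ is fixed, the maximization in (3) separates into

$$\begin{aligned}\Phi_{\mathcal F}(f)&:=\max\Big\{\sum_{i\in\mathcal F}(V_{t+1,i}-V_{t,i})r_i+\sum_{j\text{ free}}p_{t,j}(f_{t,j}-\pi_j)^+\Big\},\\ \Phi_{\mathcal L}(f)&:=\max\Big\{\sum_{b\text{ on a line}}d_b(\mathbf r_b)+\sum_{j\text{ line product}}p_{t,j}(f_{t,j}-\pi_j)^+\Big\}.\end{aligned}$$

The first maximum is over the states of the free resources and the second over the states of the lines. Both depend on $v$, $t$ and $\mathbf z$, and

$$\Psi_t(v,f)=\max_{\mathbf z}\big\{d_{\mathcal C}(\mathbf z)+\Phi_{\mathcal F}(f)+\Phi_{\mathcal L}(f)\big\}. \tag{4}$$

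## 4. A reduction for arbitrary $N$: many non-affine subnetworks

We represent $\Phi_{\mathcal F}$ exactly and $\Phi_{\mathcal L}$ up to a change of fares by the factor $1+\varepsilon$. Fix a rational $\varepsilon\in(0,1]$. In Sections 4.1 and 4.2, the period $t$ and the core state $\mathbf z$ are fixed too, and we write $p_j,f_j$ for $p_{t,j},f_{t,j}$.

### 4.1. Constraints for the free resources

Let $\mathcal J_{\mathcal F}$ be the set of free products with $w_{\mathcal C,j}(\mathbf z)<\infty$. For variables $\alpha,\beta,\gamma\ge0$, we impose

$$\alpha_j+\sum_{i\in A_j\cap\mathcal F}\gamma_{ij}\ge p_j\Big(f_j-w_{\mathcal C,j}(\mathbf z)-\sum_{i\in A_j\cap\mathcal F}V_{t+1,i}\Big),\qquad j\in\mathcal J_{\mathcal F}, \tag{5}$$

$$\beta_i-\sum_{j\in\mathcal J_{\mathcal F}:\,i\in A_j}\gamma_{ij}\ge V_{t+1,i}-V_{t,i},\qquad i\in\mathcal F. \tag{6}$$

### 4.2. Constraints for the lines

Assume $L\ge1$ and put

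$$\eta:=1/\lceil5/\varepsilon\rceil,\qquad M:=64L^2/\eta^2.$$

For monotone $v$, a line product contributes to $\Phi_{\mathcal L}$ only if $p_j>0$, $f_j>0$ and $w_{\mathcal C,j}(\mathbf z)<\infty$. Relabel these products as $1,\dots,m$ with $f_1\ge\dots\ge f_m$.

**Positions.** Write the blocks of the lines in one sequence, line after line. Insert a *terminal* at both ends and between consecutive lines. A terminal is an artificial block with no resources, one state and $d_b=w_b=w_{b,j}=0$. We identify the members of the sequence with their positions $0,\dots,K$, where $K\le2I$.

For $b<b'$, the range $[b,b']$ has *ends* $b,b'$ and *interior* $\{b+1,\dots,b'-1\}$. Its *links* are the pairs $\{b,b+1\},\dots,\{b'-1,b'\}$.

**Spans.** We assign ranges, called *spans*, to each line product $j$.

- If $A_j\setminus\mathcal C$ is an interval meeting the blocks $b,\dots,b'$, its span is $[b,b']$ for $b<b'$ and $[b-1,b]$ for $b=b'$.
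- Otherwise, write $A_j\setminus\mathcal C$ as a union of nonempty segments, with at most one initial and one final segment per line. The span of an initial segment runs from the terminal before its line to the last block it meets. The span of a final segment runs from the first block it meets to the terminal after its line.

Let $E_j$ be the set of links of these spans. The following properties are immediate:

- **(S1)** $E_j\neq\emptyset$, and every line block used by $j$ lies on a link in $E_j$.
- **(S2)** Every interior position $b$ of a span is a non-terminal block that $j$ uses entirely. Hence $w_{b,j}=w_b$.
- **(S3)** Either $j$ has one span, or each of its spans has a terminal as an end. At most $2L$ ends of its spans are not terminals.

**Rates.** Let

$$\Lambda:=\{0\}\cup\{k\eta p_j/J:\ j=1,\dots,m,\ k=1,\dots,2J^2/\eta\}.$$

For $\lambda\in\Lambda$, let $\lambda\oplus p_j$ be the smallest element of $\Lambda$ that is at least $\lambda+p_j$, if there is one.

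**Frames.** A *gap* is a range together with a state for each of its two ends and a *rate* in $\Lambda$. A *frame* $\Gamma$ is a nonempty set of at most $M$ gaps that have no links in common and assign the same state to any common end.

Let $E(\Gamma)$, $P(\Gamma)$ and $O(\Gamma)$ be the sets of links, ends and interior positions of the gaps in $\Gamma$. The last two sets are disjoint. For $b\in P(\Gamma)$, let $\mathbf s_b$ be its assigned state. For $b\in O(\Gamma)$, let $\lambda_b$ be the rate of its gap. The *initial frame* $\Gamma_0$ consists of the $L$ gaps between consecutive terminals, all with rate 0.

We use two operations on frames:

- For $b\in O(\Gamma)$ and $\mathbf s\in\mathfrak R_b$, we obtain $\Gamma[b,\mathbf s]$ by dividing the gap containing $b$ at $b$ and assigning state $\mathbf s$ to $b$. Both new gaps inherit the old rate.
- We obtain $\Gamma\oplus j$ by replacing the rate $\lambda$ by $\lambda\oplus p_j$ in every gap that has a link in $E_j$.

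Introduce a free variable $Y(j,\Gamma)$ for every $j=1,\dots,m+1$ and every frame $\Gamma$. The constraints are

$$Y(m+1,\Gamma)\ge0, \tag{7}$$

$$Y(j,\Gamma)\ge d_b(\mathbf s)-\lambda_bw_b(\mathbf s)+Y(j,\Gamma[b,\mathbf s]), \tag{8}$$

$$Y(j,\Gamma)\ge Y(j,\Gamma_1)+Y(j,\Gamma_2), \tag{9}$$

$$Y(j,\Gamma)\ge Y(j+1,\Gamma), \tag{10}$$

$$Y(j,\Gamma)\ge p_j\Big((1+\varepsilon)f_j-w_{\mathcal C,j}(\mathbf z)-\sum_{b\in P(\Gamma)}w_{b,j}(\mathbf s_b)\Big)+Y(j+1,\Gamma\oplus j). \tag{11}$$

They are imposed as follows.

| Constraint | Meaning | Imposed whenever |
|---|---|---|
| (7) | stop | $O(\Gamma)=\emptyset$ |
| (8) | pin block $b$ | $\Gamma$ has fewer than $M$ gaps, $b\in O(\Gamma)$, $\mathbf s\in\mathfrak R_b$ and $\lambda_bw_b(\mathbf s)<\infty$ |
| (9) | split | $\Gamma$ is the disjoint union of the frames $\Gamma_1$ and $\Gamma_2$ |
| (10) | reject $j$ | $j\le m$ |
| (11) | accept $j$ | $j\le m$, $E_j\subseteq E(\Gamma)$, $\Gamma\oplus j$ is defined and all prices in (11) are finite |

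An accepted product immediately pays its exact price to the blocks whose states are already known. Its demand on the other blocks is recorded in the rates, and it is charged at the whole-block price when those blocks are pinned. The list of constraints does not depend on $v$, and each constraint is linear in $(W,V,Y)$.

### 4.3. The reduced linear program

Using a separate copy of $\alpha,\beta,\gamma,Y$ for every pair $(t,\mathbf z)$, we define

$$\widehat D_\varepsilon:\qquad\min\ v_1(\mathbf c)$$

over monotone $v$ of the form (1), subject to (5)–(11), $\alpha,\beta,\gamma\ge0$ and

$$d_{\mathcal C}(\mathbf z)+\sum_{j\in\mathcal J_{\mathcal F}}\alpha_j+\sum_{i\in\mathcal F}c_i\beta_i+Y(1,\Gamma_0)\le0 \tag{12}$$

for all $t$ and $\mathbf z\in\mathfrak R_{\mathcal C}$. If $L=0$, we omit $Y$ and (7)–(11). Let $\widehat Z_\varepsilon$ be the optimal value.

**Theorem 1.** *Consider an instance with any number $N\ge1$ of subnetworks and a line decomposition with $L$ lines. The part $(W,V)$ of every feasible solution to $\widehat D_\varepsilon$ is feasible to $D_{NSEP}$, and*

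$$Z\le Z_{NSEP}\le\widehat Z_\varepsilon\le(1+\varepsilon)Z_{NSEP}.$$

*For $L\ge1$, the size of $\widehat D_\varepsilon$ is at most $T\,|\mathfrak R_{\mathcal C}|\,(IJS/\varepsilon)^{\mathcal O(L^2/\varepsilon^2)}$. For $L=0$, its size is $\mathcal O(TIJ\,|\mathfrak R_{\mathcal C}|)$ and $\widehat Z_\varepsilon=Z_{NSEP}$.*

The proof rests on two lemmas, in which $t$, $\mathbf z$ and a monotone $v$ are fixed. The first applies the integrality argument for the affine ALP (Tong & Topaloglu, 2014; Vossen & Zhang, 2015) to a single core state.

**Lemma 2.** *The minimum of $\sum_j\alpha_j+\sum_ic_i\beta_i$ over $\alpha,\beta,\gamma\ge0$ satisfying (5) and (6) equals $\Phi_{\mathcal F}(f)$.*

**Proof.** Let $g_j$ be the right-hand side of (5). Then $\Phi_{\mathcal F}(f)$ is the maximum of
$$\sum_{i\in\mathcal F}(V_{t+1,i}-V_{t,i})r_i+\sum_{j\in\mathcal J_{\mathcal F}}g_ju_j$$
over integers $0\le r_i\le c_i$ and $0\le u_j\le1$ with $u_j\le r_i$ for $i\in A_j\cap\mathcal F$. Apart from the bounds, each row has one entry $1$ and one entry $-1$. The matrix is thus totally unimodular, and integrality can be dropped. The stated minimum is the dual of the resulting LP. □

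The second lemma is the main step. It shows that frames with $M$ gaps suffice, however many subnetworks there are and however widely the fares vary. We prove it in Appendix B.

**Lemma 3.** *Let $L\ge1$.*

*(i) Every solution to (7)–(11) satisfies $Y(1,\Gamma_0)\ge\Phi_{\mathcal L}(f)$.*

*(ii) Some solution to (7)–(11) satisfies $Y(1,\Gamma_0)=\Phi_{\mathcal L}((1+\varepsilon)f)$.*

**Proof of Theorem 1.** Take a feasible solution to $\widehat D_\varepsilon$. By (4), (12), Lemma 2 and Lemma 3(i), we have $\Psi_t(v,f)\le0$ for all $t$. Hence $v$ is feasible to $D_{NSEP}$, and $\widehat Z_\varepsilon\ge Z_{NSEP}$.

Conversely, let $v$ attain the minimum in Lemma 1, and put $\tilde v:=(1+\varepsilon)v$. Then
$$\Psi_t(\tilde v,(1+\varepsilon)f)=(1+\varepsilon)\Psi_t(v,f)\le0.$$
For $\tilde v$, choose $\alpha,\beta,\gamma$ by Lemma 2 and $Y$ by Lemma 3(ii). Since prices are nonnegative, $\Phi_{\mathcal F}(f)\le\Phi_{\mathcal F}((1+\varepsilon)f)$. By (4), the left-hand side of (12) is therefore at most $\Psi_t(\tilde v,(1+\varepsilon)f)\le0$. This proves $\widehat Z_\varepsilon\le(1+\varepsilon)Z_{NSEP}$. If $L=0$, Lemma 2 and (4) show that $v$ itself extends to a feasible solution, so equality holds.

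It remains to bound the size. For each $(t,\mathbf z)$, system (5)–(6) has size $\mathcal O(IJ)$. The variables $W,V$ and their monotonicity constraints have size $\mathcal O(TIS)$. If $L=0$, they have size $\mathcal O(TI|\mathfrak R_{\mathcal C}|)$, because all subnetworks lie in the core.

For $L\ge1$, there are at most $G:=(2I+1)^2S^2(1+2J^3/\eta)$ gaps and at most $G^M$ frames. Each variable $Y(j,\Gamma)$ is the left-hand side of at most $2IS+2^M+3$ constraints. The bound follows from $1/\eta\le6/\varepsilon$ and $S\ge2$. □

All coefficients have polynomial encoding length. Thus $\widehat D_\varepsilon$ can be written down and solved in time polynomial in its size and the input length. On a bus line with interval products and interval subnetworks of at most $q$ legs, the size is
$$T\big(IJ(C+1)^q/\varepsilon\big)^{\mathcal O(1/\varepsilon^2)}.$$

**Running Example.** The three subnetworks have positions 1, 2 and 3, between terminals 0 and 4. Product $\{2,3,4,5\}$ has span $[1,3]$. For every $\varepsilon<1/56$, Theorem 1 gives $\widehat Z_\varepsilon\le(1+\varepsilon)\cdot28/3<19/2\le Z^H_{NSEP}$.

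## 5. Reductions for more general networks

### 5.1. Branching route networks

An instance is a *route instance* on a connected simple graph $G$ if its resources are the edges of $G$, and each subnetwork and each nonempty $A_j$ is a connected set of edges. Vertices are stops and edges are legs. A bus line corresponds to a path, and a hub with $h$ spokes to the star $K_{1,h}$.

**Theorem 2.** *Let $h\ge3$. Every route instance on a graph without a $K_{1,h}$ minor has a line decomposition with at most $h^4$ lines and at most $h^4$ blocks in the core. It can be found in polynomial time. The corresponding LP $\widehat D_\varepsilon$ has size at most $T(IJS/\varepsilon)^{\mathcal O(h^8/\varepsilon^2)}$.*

The proof is in Appendix C. The theorem covers ring lines and, more generally, any fixed track layout with arbitrarily many intermediate stops.

### 5.2. Shared affine resources

Definition 1 prevents line products from using free resources. This restriction can be lifted at a cost that is small when those resources have large capacity.

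**Proposition 1.** *Let $\mathcal F'\subseteq\mathcal F$ consist of resources with $c_i\ge\underline c\ge2$. Suppose that Definition 1 holds with $A_j\setminus(\mathcal C\cup\mathcal F')$ in place of $A_j\setminus\mathcal C$. Define the spans from these sets, and add $\sum_{i\in A_j\cap\mathcal F'}V_{t+1,i}$ to $w_{\mathcal C,j}(\mathbf z)$ in (11). The modified LP obeys the size bounds of Theorem 1, and its value lies between $Z_{NSEP}$ and $(1+\varepsilon)\frac{\underline c}{\underline c-1}Z_{NSEP}$.*

**Proof.** Define $\pi^\circ_j$ and $\Psi^\circ_t$ like $\pi_j$ and $\Psi_t$, except that a line product using $i\in\mathcal F'$ pays $V_{t+1,i}$ even if $r_i=0$. Then $\Psi^\circ_t\ge\Psi_t$, and $\Psi_t^\circ$ separates as in (4). The proof of Lemma 3 uses only that $w_{\mathcal C,j}(\mathbf z)$ is nonnegative and independent of the line states. Hence the proof of Theorem 1 applies to $\Psi^\circ_t$, which gives the lower bound.

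For the upper bound, let $v$ be optimal in Lemma 1, and put $\kappa:=1-1/\underline c$. Let $\phi(\mathbf r)$ replace each $r_i$, $i\in\mathcal F'$, by $c_i-\kappa(c_i-r_i)\in[1,c_i]$. Since $v_t$ is affine in these coordinates, $v'_t:=v_t\circ\phi$ is well defined. It is monotone and has the form (1) once constants are absorbed in $W_{t,1}$. Also, $v'_1(\mathbf c)=v_1(\mathbf c)$.

Fix $t$ and $\mathbf r$. There is a state $\mathbf r^+$ that agrees with $\mathbf r$ outside $\mathcal F'$, has $r_i^+\in\{1,c_i\}$ on $\mathcal F'$, and satisfies
$$(v'_{t+1}-v'_t)(\mathbf r)\le(v_{t+1}-v_t)(\mathbf r^+).$$
For every $j$, the price $\pi^\circ_j(\mathbf r)$ under $v'$ is at least $\kappa$ times the price $\pi_j(\mathbf r^+)$ under $v$. Consequently $\Psi^\circ_t(v',\kappa f)\le\Psi_t(v,f)\le0$. As in Theorem 1, $(1+\varepsilon)v'/\kappa$ extends to a feasible solution. □

## 6. Limits of reductions

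We now show that both the error term and some restriction on the network are needed.

**Theorem 3.** *Consider route instances with $\mathcal I_{AL}=\emptyset$ in which every subnetwork has two legs.*

*(i) On paths with all capacities equal to 2, computing $Z_{NSEP}$ is strongly NP-hard. Unless P = NP, no algorithm returns a value in $[Z_{NSEP},(1+\varepsilon)Z_{NSEP}]$ in time polynomial in the input length and $1/\varepsilon$.*

*(ii) On stars with all capacities equal to 1, returning such a value is NP-hard for every fixed $\varepsilon<1/80$.*

The proof is in Appendix D. By part (i), the exact reduction for $N=1$ has no counterpart for general $N$ that can be constructed in polynomial time, even on bus lines, unless P = NP.

**Corollary 1.** *Assume P ≠ NP. Fix $q\ge2$ and a minor-closed class $\mathcal G$ of simple graphs. Consider route instances on graphs in $\mathcal G$, with subnetworks of at most $q$ legs and capacities encoded in unary. There is a polynomial-time approximation scheme for $Z_{NSEP}$ on these instances if and only if some star does not belong to $\mathcal G$.*

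**Proof.** If a star is missing from $\mathcal G$, there is an $h\ge3$ such that no member of $\mathcal G$ has a $K_{1,h}$ minor. Theorems 1 and 2 then apply with $S\le(C+1)^q$. Otherwise, Theorem 3(ii) applies. □

## 7. Conclusion

On bus lines with interval products and interval subnetworks of bounded size, the non-separable ALP can be reduced to polynomial size at any fixed accuracy, for any number of subnetworks. The same holds for route instances with subnetworks of bounded size whose graphs exclude a fixed star as a minor. Unless P = NP, the reduction cannot be made exact and cannot be extended to any other minor-closed class.

Two questions remain open. One is whether the exponent can be made independent of $\varepsilon$, which Theorem 3 does not rule out. The other is whether the scheme extends to overlapping subnetworks, for which our proof of Lemma 1 fails.

## Appendix A. Proof of Lemma 1

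Every $v$ admitted in the lemma is feasible to $D_{NSEP}$. Conversely, let $v$ be optimal for $D_{NSEP}$, and define
$$\bar W_{1,b}(\mathbf s):=W_{1,b}(\mathbf c_b),\qquad\bar W_{t,b}(\mathbf s):=\min_{\mathbf s'\in\mathfrak R_b,\ \mathbf s'\ge\mathbf s}W_{t,b}(\mathbf s')\quad(t\ge2).$$
These functions are nondecreasing. An affine term is either unchanged or becomes a constant, which we move into the term of the first subnetwork. Thus $\bar v$ is monotone, has the form (1), and satisfies $\bar v_1(\mathbf c)=v_1(\mathbf c)$. Since blocks are disjoint, $\bar v_t(\mathbf r)=\min_{\mathbf r'\ge\mathbf r}v_t(\mathbf r')$ for $t\ge2$.

Given $t$ and $\mathbf r$, choose $\mathbf r'\ge\mathbf r$ with $\bar v_t(\mathbf r)=v_t(\mathbf r')$, taking $\mathbf r'=\mathbf c$ if $t=1$. Every acceptance vector $\mathbf u\in\{0,1\}^J$ that is feasible in $\mathbf r$ is feasible in $\mathbf r'$. Hence
$$\bar v_t(\mathbf r)\ge\sum_jp_{t,j}\big(u_jf_{t,j}+v_{t+1}(\mathbf r'-u_j\mathbf a_j)\big)\ge\sum_jp_{t,j}\big(u_jf_{t,j}+\bar v_{t+1}(\mathbf r-u_j\mathbf a_j)\big).$$
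Maximizing over $\mathbf u$ gives $\Psi_t(\bar v,f)\le0$. □

## Appendix B. Proof of Lemma 3

For a frame $\Gamma$ with $E_j\subseteq E(\Gamma)$, let $O(\Gamma,j)$ be the set of interior positions of the gaps that have a link in $E_j$. By (S1), every line block used by $j$ belongs to $P(\Gamma)$ or to $O(\Gamma,j)$. Therefore, for any choice of states,

$$\pi_j=w_{\mathcal C,j}(\mathbf z)+\sum_{b\in P(\Gamma)}w_{b,j}+\sum_{b\in O(\Gamma,j)}w_{b,j}. \tag{B.1}$$

### B1. Proof of part (i)

Fix a state $\mathbf r_b$ for every line block. In this subsection, $d_b$, $w_b$, $w_{b,j}$ and $\pi_j$ are evaluated at these states. We must show that

$$Y(1,\Gamma_0)\ge\sum_{b\text{ on a line}}d_b+\sum_{j=1}^mp_j(f_j-\pi_j)^+. \tag{B.2}$$

Starting from $Y(1,\Gamma_0)$, we repeatedly replace a variable by the right-hand side of one of its constraints. At any moment, we hold a collection of frames whose link sets partition all links. A block $b$ is always pinned in state $\mathbf r_b$. If $m=0$, only the final stage of Step 3 is needed, and it gives (B.2) directly. So let $m\ge1$.

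**Step 1: Rounding of rates.** Let $A$ be a nonempty set of products. Start from 0 and apply $\oplus\,p_j$ once for each $j\in A$, in any order. We claim that all these operations are defined and that the result $\lambda$ satisfies

$$\lambda\le\sum_{j\in A}p_j+\frac{|A|\eta}{J}\bar p\le(1+\eta)\sum_{j\in A}p_j,\qquad\text{where }\bar p:=\max_{j\in A}p_j. \tag{B.3}$$

By induction on $|A|$, the value before the last rounding is at most $\sum_{j\in A}p_j+(|A|-1)\eta\bar p/J\le2J\bar p$. The set $\Lambda$ contains all multiples of $\eta\bar p/J$ from 0 to $2J\bar p$. The last rounding is therefore defined and adds at most $\eta\bar p/J$.

**Step 2: A random dissection.** Let $\delta_j$ be the largest integer power of 2 that is at most $\eta f_j/(2L)$. Let $\Delta_j$ be the smallest integer power of 2 that is at least $f_j/\eta$. Both sequences are nonincreasing in $j$, and $\Delta_j/\delta_j$ is a positive integer not exceeding $8L/\eta^2$.

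Give each terminal the length $\ell_b:=\Delta_1$ and each other position the length $\ell_b:=\min\{w_b,\Delta_1\}$. Draw $\sigma$ uniformly from $[0,\Delta_1)$ and put
$$Q_b:=\Big[\sigma+\sum_{b'<b}\ell_{b'},\ \ \sigma+\sum_{b'\le b}\ell_{b'}\Big).$$
Position $b$ is a *$j$-mark* if $Q_b$ contains a multiple of $\delta_j$, and a *$j$-cut* if $Q_b$ contains a multiple of $\Delta_j$. Every $j$-cut is a $j$-mark, and both sets grow with $j$. Terminals and blocks with $w_b\ge\Delta_1$ are $j$-cuts for all $j$.

The positions strictly between two consecutive $j$-marks $b<b'$ occupy a half-open interval that contains no multiple of $\delta_j$. Their lengths equal their prices $w_{b''}$, so

$$\sum_{b<b''<b'}w_{b''}<\delta_j. \tag{B.4}$$

A *$j$-section* is a range between consecutive $j$-cuts. Its interior occupies an interval without a multiple of $\Delta_j$, so it contains at most $\Delta_j/\delta_j-1$ of the $j$-marks. The $j$-marks thus divide each $j$-section into at most $8L/\eta^2$ gaps.

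We group these gaps into *$j$-frames*. The at most $2L$ sections that have a terminal as an end together form the *terminal $j$-frame*. Each other section forms a $j$-frame on its own. Every $j$-frame has at most $M_0:=16L^2/\eta^2=M/4$ gaps. Their rates are determined by the procedure in Step 3.

Regard $\Gamma_0$ as the terminal 0-frame. Since cuts persist and terminals are always cuts, the links of each $j$-frame lie within a single $(j-1)$-frame. In particular, the links of the terminal $j$-frame lie within the terminal $(j-1)$-frame.

**Step 3: Applying the constraints.** At stage $j=1,\dots,m$, we first turn the $(j-1)$-frames into the $j$-frames by pinning and splitting. We check that this never requires more than $M$ gaps in a frame. All existing ends are $j$-marks.

In the old terminal frame, first pin the missing ends of the gaps of the new terminal frame. This takes at most $2M_0$ pins. Then split off the new terminal frame. The remainder, if any, has at most $3M_0$ gaps, and its links form a union of $j$-sections. The same is true of every other old frame.

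In each of these frames, pin the missing $j$-marks of the leftmost section, split that section off, and repeat. No split is needed for the last section. The left end of the leftmost section is already an end of a gap. If the section consists of $g\le M_0$ gaps, at most $g$ pins are therefore needed, and the split removes $g$ gaps. So the remainder has at most $3M_0$ gaps after each round and at most $4M_0=M$ during a round.

Next we decide on product $j$. Call it *selected* if $\pi_j\le f_j$ and no interior position of any of its spans is a $j$-cut. If $j$ is selected, each of its spans lies within one $j$-section. A span with a terminal end lies in a section with that terminal end. By (S3), $E_j$ is then contained in the links of a single $j$-frame, which we call $\Gamma^j$. We apply (11) to $\Gamma^j$ and (10) to all other frames. Constraint (11) is available because $\pi_j<\infty$ and because of Step 1. If $j$ is not selected, we apply (10) to all frames.

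In a final stage, with index $m+1$, we split every frame into single gaps. We then alternately pin an interior block and split, until no interior block remains. Finally, we apply (7).

All these pins are permitted. Indeed, a block with $w_b=\infty$ is a 1-mark, so it is pinned while all rates are still 0.

**Step 4: The resulting inequality.** Every line block $b$ is pinned exactly once. At that moment, its rate results from adding the selected products $j$ with $b\in O(\Gamma^j,j)$. By (B.3) and (2), the procedure proves

$$Y(1,\Gamma_0)\ge\sum_{b\text{ on a line}}d_b+\sum_{j\text{ selected}}p_jR_j, \tag{B.5}$$

where
$$R_j:=(1+\varepsilon)f_j-w_{\mathcal C,j}(\mathbf z)-\sum_{b\in P(\Gamma^j)}w_{b,j}-(1+\eta)\sum_{b\in O(\Gamma^j,j)}w_b.$$

Let $b\in O(\Gamma^j,j)$ satisfy $w_b\ne w_{b,j}$. Its gap shares a link with some span of $j$. By (S2), $b$ is not interior to that span, so an end of the span lies in the interior of the gap. This end is not a $j$-mark and hence not a terminal. By (S3), at most $2L$ gaps are affected. Using (B.4), we obtain
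$$\sum_{b\in O(\Gamma^j,j)}(w_b-w_{b,j})\le2L\delta_j\le\eta f_j.$$
Together with (B.1), $0\le\pi_j\le f_j$ and $\varepsilon\ge5\eta$, this yields

$$R_j\ge(1+\varepsilon)f_j-(1+\eta)(\pi_j+\eta f_j)\ge f_j-\pi_j+2\eta f_j\ge(1+2\eta)(f_j-\pi_j). \tag{B.6}$$

**Step 5: Averaging.** Consider a product with $\pi_j\le f_j$. Since $\Delta_1$ is a multiple of $\Delta_j$, the shift $\sigma$ is uniform modulo $\Delta_j$. Position $b$ is thus a $j$-cut with probability at most $\ell_b/\Delta_j$. By (S2), the interior positions of the spans of $j$ have total length at most $\pi_j\le f_j\le\eta\Delta_j$. Hence $j$ is selected with probability at least $1-\eta$.

Insert (B.6) into (B.5) and take expectations over $\sigma$. The left-hand side does not depend on $\sigma$, and $(1-\eta)(1+2\eta)\ge1$. This proves (B.2). Maximizing over the line states completes part (i).

### B2. Proof of part (ii)

Call states $(\mathbf s_b)_{b\in O(\Gamma)}$ *admissible* for $\Gamma$ if $\lambda_bw_b(\mathbf s_b)<\infty$ for all $b\in O(\Gamma)$. Full capacity is always admissible. Define $Y(j,\Gamma)$ as the maximum, over admissible states, of

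$$\sum_{b\in O(\Gamma)}\big(d_b(\mathbf s_b)-\lambda_bw_b(\mathbf s_b)\big)+\sum_{\substack{j\le k\le m\\E_k\subseteq E(\Gamma)}}p_k\big((1+\varepsilon)f_k-\pi_k\big)^+. \tag{B.7}$$

By (B.1), each price $\pi_k$ here is determined by $\mathbf z$, the states stored in $\Gamma$ and the chosen interior states. The values $Y(j,\Gamma)$ are finite, and $Y(1,\Gamma_0)=\Phi_{\mathcal L}((1+\varepsilon)f)$. We verify the constraints in turn.

- In (7), both sums in (B.7) are empty.
- The right-hand side of (8) is the maximum of (B.7) under the additional restriction $\mathbf s_b=\mathbf s$.
- For (9), combine maximizers for $\Gamma_1$ and $\Gamma_2$, whose interiors partition $O(\Gamma)$. No product is counted in both frames, because $E_k\ne\emptyset$ and their link sets are disjoint. Products counted only in $\Gamma$ contribute nonnegative terms.
- For (10), passing from $j$ to $j+1$ removes at most one nonnegative term.
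- For (11), take a maximizer for $(j+1,\Gamma\oplus j)$. It is admissible for $\Gamma$. Every block in $O(\Gamma,j)$ has a rate of at least $\lambda_b+p_j>0$ in $\Gamma\oplus j$, so its price $w_b(\mathbf s_b)$ is finite. Evaluating (B.7) for $(j,\Gamma)$ at these states gives
$$Y(j,\Gamma)-Y(j+1,\Gamma\oplus j)\ge p_j\sum_{b\in O(\Gamma,j)}w_b(\mathbf s_b)+p_j\big((1+\varepsilon)f_j-\pi_j\big).$$
By (2) and (B.1), this implies (11). □

## Appendix C. Proof of Theorem 2

A subtree of $G$ with at least $h$ leaves would yield a $K_{1,h}$ minor. In particular, all degrees are below $h$. Call a vertex of degree at least 3 a *junction*. If there is none, declare an arbitrary vertex to be the only junction.

We first show that there are at most $h^3$ junctions. We may assume that they have degree at least 3. Let $U$ be a maximal set of junctions with pairwise distances at least 3. The edges incident with $U$ form vertex-disjoint stars, which extend to a spanning tree. This tree has at least $|U|$ vertices of degree at least 3, and thus at least $|U|+2$ leaves. Hence $|U|<h$. Every junction is within distance 2 of $U$, and a ball of radius 2 has at most $h^2$ vertices. The claim follows, and so at most $h^4$ legs are incident with a junction.

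Cutting $G$ at the junctions partitions its legs into *chains*. The inner vertices of a chain have degree 2, and each of its ends is a junction or a vertex of degree 1. The two ends may coincide. Every chain contains a leg incident with a junction, so there are at most $h^4$ chains.

A connected set of legs that touches no junction is an interval of one chain. A connected set that touches a junction meets each chain in the union of an initial and a final segment, possibly empty. This is because each of its legs is connected within the set to an end of its chain.

Let $\mathcal C$ be the union of all blocks that touch a junction. There are at most $h^4$ such blocks. Removing $\mathcal C$ leaves an interval of each chain. Take the nonempty ones as lines, and put $\mathcal F=\emptyset$. The preceding paragraph, applied to subnetworks and products, gives (a) and (b) of Definition 1. The construction takes polynomial time. Since $|\mathfrak R_{\mathcal C}|\le S^{h^4}$, the size bound follows from Theorem 1. □

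## Appendix D. Proof of Theorem 3

Consider a loopless multigraph on $\{1,\dots,N\}$ with nonempty edge set $\mathcal E$. For $x\in\{0,1\}^N$, let $\operatorname{cut}(x)$ be the number of edges whose ends receive different values. Put $\mathrm{mc}:=\max_x\operatorname{cut}(x)\ge|\mathcal E|/2$. Computing $\mathrm{mc}$ is NP-hard (Garey, Johnson, & Stockmeyer, 1976). So is approximating it within any fixed factor below $17/16$ (Håstad, 2001).

Both constructions use the subnetworks $\mathcal I_n=\{2n-1,2n\}$. In period $n\le N$, leg $2n-1$ or leg $2n$ is requested, each with probability $1/2$ and fare $F_n$. Define
$$\mathbf y_n^1:=\mathbf c_n-(1,0),\qquad\mathbf y_n^0:=\mathbf c_n-(0,1),\qquad\mathbf y(x):=(\mathbf y_1^{x_1},\dots,\mathbf y_N^{x_N}).$$

**Lemma 4.** *Suppose that there are numbers $g_0$, $\theta_1,\dots,\theta_N$ and $\rho\ge0$ such that:*

*(a) $v^*_t$ has the form (1) for all $t\ge N+2$.*

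*(b) $v^*_{N+1}(\mathbf y(x))=g_0+\sum_n\theta_n(x_n-\tfrac12)+\rho\operatorname{cut}(x)$ for all $x$.*

*(c) If every subnetwork $k$ is in one of the states $\mathbf y^0_k,\mathbf y^1_k,\mathbf c_k$, then changing subnetwork $n$ from $\mathbf y_n^0$ to $\mathbf c_n$ raises $v^*_{N+1}$ by at most $F_n-|\theta_n|$.*

*Then $Z_{NSEP}=\sum_nF_n+g_0+\rho\,\mathrm{mc}$.*

**Proof.** For the lower bound, we construct a solution to $P_{NSEP}$. Accept all requests in periods $1,\dots,N$. Each subnetwork $n$ is then uniformly distributed on $\{\mathbf y_n^0,\mathbf y_n^1\}$. Let $x^*$ be a maximum cut. In period $N+1$, start from $\mathbf y(x^*)$ or $\mathbf y(\mathbf 1-x^*)$ with probability $1/2$ each, which preserves these marginal distributions. Then follow an optimal policy. By (b), this solution has the stated value.

For the upper bound, we construct a solution to $D_{NSEP}$. Put $v_t:=v^*_t$ for $t\ge N+2$ and $v_{N+1}(\mathbf r):=g_0+\rho\,\mathrm{mc}+\sum_nW_n(\mathbf r_n)$, where
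$$W_n(\mathbf r_n):=\begin{cases}\theta_n/2,&r_{2n-1}<c_{2n-1},\\-\theta_n/2,&r_{2n-1}=c_{2n-1},\ r_{2n}<c_{2n},\\F_n-|\theta_n|-\theta_n/2,&\mathbf r_n=\mathbf c_n.\end{cases}$$

We claim that $v_{N+1}\ge v^*_{N+1}$. This holds at all states $\mathbf y(x)$ by (b), and hence at all states considered in (c). Any other state can be raised to one of these without changing $v_{N+1}$. Since $v^*_{N+1}$ is nondecreasing, the claim follows.

Finally, put $v_t:=\mathcal B_tv_{t+1}$ for $t\le N$. The operator $\mathcal B_n$ changes only the term of subnetwork $n$, so the form (1) is preserved. Because $W_n(\mathbf c_n)\le F_n-|\theta_n|/2$, the new value of that term at $\mathbf c_n$ is $\frac12(F_n+\theta_n/2)+\frac12(F_n-\theta_n/2)=F_n$. Thus $v_1(\mathbf c)$ has the stated value. □

### D1. Proof of part (i)

Arrange the legs $1,\dots,2N$ on a path, with capacity 2 and $F_n=2$. In period $N+1$, each edge $\{n,n'\}\in\mathcal E$ with $n<n'$ gives a request for the legs $2n,\dots,2n'-1$, with probability $1/|\mathcal E|$ and fare $n'-n$. In period $N+1+n$, for $n=1,\dots,N$, the product $\mathcal I_n$ is requested with certainty at fare 1. The horizon is $T=2N+1$.

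Condition (a) holds, with $v^*_{N+2}(\mathbf r)=\sum_n\min\{r_{2n-1},r_{2n},1\}$. In state $\mathbf y(x)$, the product of edge $\{n,n'\}$ pays $1-x_n$ to subnetwork $n$ and $x_{n'}$ to subnetwork $n'$. It pays 1 to each subnetwork in between. Its fare minus its price is therefore $x_n-x_{n'}$.

Since $(x_n-x_{n'})^+=\frac12|x_n-x_{n'}|+\frac12(x_n-x_{n'})$, condition (b) holds with
$$g_0=N,\qquad\rho=\frac1{2|\mathcal E|},\qquad\theta_n=\frac{e_n^+-e_n^-}{2|\mathcal E|}.$$
Here $e_n^+$ and $e_n^-$ count the edges from $n$ to larger and to smaller vertices. Note that $\sum_n\theta_n=0$ and $|\theta_n|\le1/2$.

The change in (c) leaves $v^*_{N+2}$ unchanged and lowers the price of each product by at most 1. It thus raises $v^*_{N+1}$ by at most $1\le F_n-|\theta_n|$. Lemma 4 gives

$$Z_{NSEP}=3N+\frac{\mathrm{mc}}{2|\mathcal E|}. \tag{D.1}$$

All numerators and denominators in the instance are polynomially bounded, which proves strong NP-hardness. Since $Z_{NSEP}<4N$, an approximation with $\varepsilon=1/(8N|\mathcal E|)$ has additive error below $1/(2|\mathcal E|)$ and determines $\mathrm{mc}$.

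### D2. Proof of part (ii)

Let the $2N$ legs be the spokes of a star, with capacity 1. Let $F_n$ be the degree of vertex $n$ in the multigraph, and let $T=N+1$. In the last period, each edge $\{n,n'\}$ gives two products, $\{2n-1,2n'\}$ and $\{2n,2n'-1\}$. Each has probability $1/(2|\mathcal E|)$ and fare $2|\mathcal E|$.

Then $v^*_{N+2}=0$, and $v^*_{N+1}(\mathbf r)$ counts the products of the last period that are available in $\mathbf r$. In particular, $v^*_{N+1}(\mathbf y(x))=\operatorname{cut}(x)$. Restoring leg $2n$ makes at most $F_n$ further products available. Lemma 4, with $g_0=\theta_n=0$ and $\rho=1$, yields
$$Z_{NSEP}=2|\mathcal E|+\mathrm{mc}\le5\,\mathrm{mc}.$$
Subtracting $2|\mathcal E|$ from a value in $[Z_{NSEP},(1+\varepsilon)Z_{NSEP}]$ gives a value in $[\mathrm{mc},(1+5\varepsilon)\mathrm{mc}]$. For $\varepsilon<1/80$, we have $1+5\varepsilon<17/16$. □

## Appendix E. The gap of the heuristic reduction in the running example

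The running example is the instance of Appendix D1 for a triangle. By (D.1), $Z_{NSEP}=9+2/6=28/3$.

For $\mathcal I_{AL}=\emptyset$, the LP $H_{NSEP}$ of Laumer & Barz (2023, Section 6) maximizes expected revenue over joint distributions $\xi_{t,n,j}$ of the state of subnetwork $n$ and the decision on product $j$. The state marginal must not depend on $j$, and the decision marginal must not depend on $n$. Each subnetwork must obey flow balance. In addition,

$$\sum_{\mathbf r_n}\max_ja_{ij}\,\xi_{t,n,j}(\mathbf r_n,1)\le\Pr{}_t(r_i\ge1),\qquad i\notin\mathcal I_n, \tag{E.1}$$

where the right-hand side is computed from the subnetwork containing $i$.

In every period other than $N+1$, couple the current subnetwork distributions independently and accept requests whenever possible. The resulting $\xi$ consists of marginals of a distribution on feasible state-action pairs, so it satisfies (E.1).

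In period $N+1$, offer the product of each edge $\{n,n'\}$, $n<n'$, with probability $1/2$, and offer no other product. Under $\xi_{t,n,j}$, offer it exactly in state $\mathbf y_n^1$. Under $\xi_{t,n',j}$, offer it exactly in state $\mathbf y_{n'}^0$. For every other subnetwork, let the decision be independent of the state. The marginals are consistent, and (E.1) holds because its right-hand side is 1.

A sale in this period earns $n'-n$ and destroys the final sale of exactly $n'-n-1$ subnetworks. It occurs with probability $1/2$. Hence $Z^H_{NSEP}\ge3N+1/2$, which equals $19/2$ for $N=3$.
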